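# Exact Inference from Pooled Wins and Losses in Multi-task Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-task classifiers are often compared by pooling their wins and losses over all tasks and discarding the ties. Binomial inference from these counts presumes that the tasks behave alike. We show that independence is enough. For independent trials with arbitrary win, loss and tie probabilities, the Clopper–Pearson bound for the share of wins is valid at every one-sided level up to $1/9$, after a necessary change when there is exactly one win. No monotone bound is better. The sign test is valid for the hypothesis of no average advantage at every level below $1/2$, and this threshold is sharp. The proofs express the pooled counts as a mixture of random walks stopped on monotone boundaries.

## 1. Introduction

Quattoni et al. (2009) support $l_{1,\infty}$ regularization by comparing it with independent regularization on 40 annotation tasks. They derive a sign test for the AUC of one task and define a multi-task AUC, but they omit the multi-task version of the test.

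The single-task argument does not carry over to pooled counts. That argument conditions on the number of untied comparisons, after which the number of wins is binomial. A joint regularizer, however, may help some tasks and hurt others, and each task has its own rate of ties. Suppose that some comparisons are sure losses and the others are wins or ties. Then the number of untied comparisons *determines* the number of wins, and no conditional guarantee is possible.

In this paper we ask how much of exact binomial inference survives such pooling. We show that at the usual levels essentially all of it does, for every sample size and every value of the share of wins. This extends Hoeffding's comparison theorem for heterogeneous Bernoulli trials to trials that may tie. The discreteness of the binomial procedures matters: we also show that the randomized sign test is invalid at every level below $1/2$.

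## 2. Previous Work

For trials without ties, the basic result is Theorem 4 of Hoeffding (1956). If $Z$ is a sum of $t$ independent Bernoulli variables with $\mathbf E Z=\theta t$, then

$$\Pr(Z\ge a)\le \Pr(\mathrm{Bin}(t,\theta)\ge a)\quad\text{for integers } a\ge\theta t+1. \tag{1}$$

Mattner and Tasto (2015) found the optimal one-sided confidence bound in that model. Our Theorem 2 shows that their bound remains valid when $t$ is the random number of untied trials.

With ties, the closest results concern the sign test, also known as McNemar's exact test. Sudijono et al. (2026) prove its validity for the average effect in randomized matched pairs, where each trial is a fair choice between two fixed outcomes. Arbitrary trials are considered in the preprint *How much of agent-benchmark progress is certifiable?* (2026). It proves validity in special cases and bounds the error for $n$ trials by $(n+1)\alpha$ in general. Our Theorem 3 removes the factor $n+1$. We know of no earlier treatment of the confidence bound for arbitrary trials with ties.

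Vlassis and Thomas (2026) prove the validity of Gaffke's test, which contains the sign test as a special case. Their hypothesis constrains every mean, whereas ours constrains only the average.

Several of our tools have precedents. Laws supported on chains appear in the proof of Vlassis and Thomas, and in confidence intervals after sequential binomial sampling (Jennison & Turnbull, 1983). Lemma 1 is a discrete Markovian projection in the spirit of Gyöngy (1986). Appendix A uses a variant of the mean–mode inequality of Darroch (1964).

## 3. Exact inference from heterogeneous trials

In this section we describe the model, connect it to the multi-task AUC, and state our guarantees.

### 3.1. Formulation

A *trial* is a random outcome in {win, loss, tie}. We observe finitely many independent trials, each with its own law. Let $A$ and $B$ count the wins and losses, and let $N=A+B$. When $\mathbf EN>0$, the *share of wins* is $\mathbf EA/\mathbf EN$. The binomial $p$-value is

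$$p_\theta(a,b)=\Pr(\mathrm{Bin}(a+b,\theta)\ge a).$$

The sign test at level $\alpha$ rejects when $p_{1/2}(A,B)\le\alpha$.

### 3.2. An Application: Multi-task AUC

Fix classifiers $f_l$ and $g_l$ for each task $l$. Pair each of the $n_l^+$ positive test examples of task $l$ with a distinct negative example of that task, without looking at the features. A pair is a win if only $f_l$ ranks it correctly, and a loss if only $g_l$ does. If the test examples are independent given their labels and tasks, then the pairs are independent trials, and

$$\mathbf EA-\mathbf EB=\sum_l n_l^+\big(AUC(f_l)-AUC(g_l)\big).$$

Up to normalization, this is the expected difference in the multi-task AUC of Quattoni et al. Thus $f$ is better exactly when the share of wins exceeds $1/2$.

Other values of the share also arise. If wins are true positives, losses are false positives and ties are items not retrieved, the share is the precision pooled over tasks.

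### 3.3. Guarantees

**Theorem 1** *If the share of wins is $\theta\in(0,1)$, then for every $\alpha\in(0,1)$,*

$$\Pr\big(p_\theta(A,B)\le\alpha\ \text{ and }\ A\ge\theta(N+1)+1\big)\le\alpha .$$

Define $\underline\theta(0,b)=0$ and $\underline\theta(1,b)=\alpha/(b+1)$. For $a\ge2$, let $\underline\theta(a,b)$ be the Clopper–Pearson limit, the solution $x$ of $p_x(a,b)=\alpha$.

**Theorem 2** *Let $0<\alpha\le1/9$. If the share of wins is $\theta$, then $\Pr(\underline\theta(A,B)>\theta)\le\alpha$. Any other bound that has this guarantee for all families of trials, and is nondecreasing in $a$ for fixed $a+b$, is everywhere at most $\underline\theta$.*

Hence $[\underline\theta(A,B),\,1-\underline\theta(B,A)]$ has coverage at least $1-2\alpha$. It is the ordinary Clopper–Pearson interval unless $A=1$ or $B=1$.

**Theorem 3** *If $\mathbf EA\le\mathbf EB$ and $0<\alpha<1/2$, then $\Pr(p_{1/2}(A,B)\le\alpha)\le\alpha$.*

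In particular, the two-sided sign test of $\mathbf EA=\mathbf EB$ is valid at every level. Appending $k$ sure losses also shows that $p_{1/2}(A,B+k)$ tests $\mathbf EA-\mathbf EB\le k$, so one can certify the size of an AUC gain.

## 4. Reduction to Stopped Walks

We first show that the law of $(A,B)$ is a mixture of stopped walks. We then bound each stopped walk at a single point of its boundary.

### 4.1. Stopped walks

Fix $\theta\in(0,1)$ and write $\bar\theta=1-\theta$, $e_1=(1,0)$ and $e_2=(0,1)$. We identify a law on $\mathbb N^2$ with its generating function, in which $u$ marks wins and $v$ marks losses. Independent sums then become products. The trials with at most two outcomes are

$$S_\pi=\pi u+(1-\pi)v,\qquad W_r=1-r+ru,\qquad L_q=1-q+qv .$$

The *drift* of a law is $\mathbf EA/\theta-\mathbf EB/\bar\theta$. It is additive over products, and it vanishes when the share of wins is $\theta$. The *mirror* of a statement exchanges wins with losses and $\theta$ with $\bar\theta$.

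A *start* is a product $\Pi$ of one of three kinds:

- *diagonal*, $\prod_l S_{\pi_l}$;
- *vertical*, $u^i\prod_l L_{q_l}$;
- *horizontal*, $v^j\prod_l W_{r_l}$.

The *walk from* $\Pi$ begins at a point with law $\Pi$ and takes independent steps with law $S_\theta$. A *stopping set* is a set $U\subseteq\mathbb Z^2$ that is closed under adding $e_1$ and $e_2$ and contains every $(a,b)$ with $a+b$ large enough. We write $T_U\Pi$ for the law of the first point of the walk in $U$. It is linear in $\Pi$. For diagonal $\Pi$ we may assume $U\subseteq\{a+b\ge\deg\Pi\}$.

Sums of independent Bernoulli and geometric variables have log-concave mass functions. Such a function $w$ satisfies

$$w(b-1-r)\,w(b)\le w(b-1)\,w(b-r)\qquad(r\ge0). \tag{2}$$

Consequently, if $\tilde w$ is the convolution of $w$ with any law on $\mathbb N$, then

$$\tilde w(b-1)\,w(b)\le w(b-1)\,\tilde w(b). \tag{3}$$

**Lemma 1** *Let $\Pi=\Pi'\xi$ be a diagonal start with $\xi=S_\pi$, or a vertical start with $\xi=L_q$. Let $U_0,U_1$ be stopping sets with $U_0+e_2\subseteq U_1$ and $U_1+e_1\subseteq U_0$. Stop the walk from $\Pi$ on $U_1$ if the trial $\xi$ is a loss, and on $U_0$ otherwise. The resulting law $Q$ is a finite mixture of laws $T_U\Pi$.*

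*Proof:* Let $K(z)$ be the probability that the unstopped walk visits $z=(a,b)$. The set $D=\{K>0\}$ is closed under adding $e_1$ and $e_2$. For $z\in D$, let $\gamma(z)$ be the probability that $\xi$ is a loss, given a visit to $z$. We claim that $\gamma$ is nonincreasing in $a$ and nondecreasing in $b$.

In the diagonal case, let $w_t$ be the law of the number of losses of the walk from $\Pi'$ on the line $a+b=t$. The odds $\gamma:(1-\gamma)$ are

$$(1-\pi)\,w_{a+b-1}(b-1):\pi\, w_{a+b-1}(b).$$

Raising $a$ convolves $w_{a+b-1}$ with a Bernoulli law, so (3) gives the claim for $a$. The claim for $b$ is its mirror.

In the vertical case, let $w_a$ be the law of the number of losses when the walk from $\Pi'$ leaves column $a$. That walk visits $(a,b)$ with probability $w_a(b)/\theta$, so the odds are

$$q\,w_a(b-1):(1-q)\,w_a(b).$$

Raising $a$ convolves $w_a$ with a geometric law, so (3) gives the claim for $a$. Log-concavity gives it for $b$.

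Given a visit to $z$, the probability of having stopped at or before $z$ is

$$\rho=(1-\gamma)1_{U_0}+\gamma 1_{U_1}.$$

This function is nondecreasing in both coordinates on $D$. Indeed, let $z\in U_0\setminus U_1$. Then $z+e_2$ lies in both sets, and $\rho(z+e_1)\ge1-\gamma(z+e_1)\ge\rho(z)$. The case $z\in U_1\setminus U_0$ is symmetric, and the other cases are immediate. Moreover $\rho=1$ at all but finitely many points of $D$. Taking level sets, we obtain a finite convex combination $\rho=\sum_m\lambda_m1_{V_m}$ on $D$, where the $V_m$ are stopping sets.

Since the walk can be continued after it stops, $\rho K$ has generating function $Q/(1-S_\theta)$. Likewise $1_{V_m}K$ has generating function $T_{V_m}\Pi/(1-S_\theta)$. Multiplying by $1-S_\theta$ gives $Q=\sum_m\lambda_mT_{V_m}\Pi$. □

Lemma 1 lets us move an independent trial into the start. Taking $(U_0,U_1)=(U+e_1,U+e_2)$ and $(U_0,U_1)=(U,U+e_2)$ respectively, we get

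$$(T_U\Pi)\,S_\pi \text{ is a mixture of laws } T_V(\Pi S_\pi)\quad(\Pi\text{ diagonal}), \tag{4}$$

$$(T_U\Pi)\,L_q \text{ is a mixture of laws } T_V(\Pi L_q)\quad(\Pi\text{ vertical}). \tag{5}$$

### 4.2. Characterization of the pooled counts

A *configuration* is an expression $(T_U\Pi)\,\ell_1\cdots\ell_k$, where $\Pi$ is diagonal and the $\ell_i$ are single trials, which we call *loose*. Its drift is that of $\Pi\ell_1\cdots\ell_k$. The law of $(A,B)$ is a configuration with $\Pi=1$ and $U=\mathbb Z^2$.

The *weight* of a configuration counts:

- 1 for each factor $u$ or $v$ of $\Pi$;
- 2 for each other factor of $\Pi$;
- 3 for each loose $W_r$ or $L_q$ with parameter in $(0,1)$;
- 4 for each other loose trial.

A configuration is *terminal* in the following cases:

- **(D)** There are no loose trials.
- **(V)** There are loose trials, all of the form $L_q$ with $0<q<1$. Every factor of $\Pi$ is $u$ or is $S_\pi$ with $\pi\le\theta$.
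- **(H)** The mirror of (V) holds.

**Lemma 2** *Every configuration is a finite mixture of terminal configurations with the same drift and no greater weight.*

*Proof:* It suffices to write a non-terminal configuration as a mixture of strictly lighter ones with the same drift. We consider three cases.

*Case 1: some loose trial has weight 4.* The trials with the same drift form a segment in the probability triangle. Its endpoints have the form $S_\pi$, $W_r$ or $L_q$, and we write the trial as a mixture of them. An endpoint equal to $1$ is dropped. An endpoint $S_\pi$, including $u$ or $v$, is moved into $\Pi$ by (4). The weight falls in each component.

*Case 2: there are loose trials $W_r$ and $L_q$ of weight 3.* Increase $(r,q)$ in the direction $(\theta,\bar\theta)$ until a coordinate equals 1, and call the result $(r',q')$. This preserves the drift. With $\lambda=rq/(r'q')\in(0,1)$,

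$$W_rL_q-\lambda W_{r'}L_{q'}=(1-r)(1-q)+r(1-q/q')\,u+q(1-r/r')\,v .$$

The right side is $1-\lambda$ times a single trial, necessarily of the same drift. In $W_{r'}L_{q'}$ at least one factor is $u$ or $v$, and we move such factors into $\Pi$. In both components the original weight 6 falls to at most 4.

*Case 3: neither case applies.* Up to mirroring, there is a loose $L_q$ with $0<q<1$, and $\Pi=\Pi'S_\pi$ with $\theta<\pi<1$. Put

$$H_x=T_U(\Pi'S_x)=xH_1+(1-x)H_0,\qquad \pi_0=\pi-\theta q\in(0,1).$$

The trial $S_{\pi_0}$ has the same drift as $S_\pi L_q$. Expanding in the four symbols $H_0,H_1,vH_0,vH_1$ verifies that

$$H_\pi L_q=H_{\pi_0}+q(vH_\theta-H_0)-q(\pi-\theta)(1-v)(H_1-H_0). \tag{6}$$

Increase $(\pi,q)$ in the direction $(\theta,1)$ until a coordinate equals 1, and call the result $(\pi',q')$. This preserves $\pi_0$. Set

$$\lambda=\frac{q(\pi-\theta)}{q'(\pi'-\theta)}>0,\qquad \nu=\frac{q-\lambda q'}{1-\pi_0}>0 .$$

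Subtracting $\lambda$ times (6) at $(\pi',q')$ from (6) at $(\pi,q)$ cancels the last term and yields

$$H_\pi L_q=\lambda H_{\pi'}L_{q'}+(1-\lambda-\nu)H_{\pi_0}+\nu\big[\pi_0H_1+(1-\pi_0)\,vH_\theta\big]. \tag{7}$$

Since $(1-\pi')(1-q')=0$, comparing coefficients of the symbol $H_0$ gives

$$(1-\lambda-\nu)(1-\pi_0)=(1-\pi)(1-q)>0.$$

So (7) is a mixture.

Its first component is lighter, because either $S_{\pi'}=u$, or $L_{q'}=v$ can be moved into the start. The second is lighter because a loose trial has disappeared.

For the third, recall that $U\subseteq\{a+b\ge\deg\Pi\}$. The walk from $\Pi'$ therefore takes at least one step, so $H_\theta=T_U\Pi'$ and $vH_\theta=T_{U+e_2}(\Pi'v)$. The bracket in (7) is thus the law in Lemma 1 for the start $\Pi'S_{\pi_0}$, with $U_0=U$ and $U_1=U+e_2$. It is a mixture of laws $T_V(\Pi'S_{\pi_0})$, and again a loose trial has disappeared. □

Intuitively, the last term of (7) exchanges an independent chance of a loss for an extra step that is taken after a loss. The next lemma removes the remaining loose trials.

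**Lemma 3** *The law of $(A,B)$ is a finite mixture of laws $T_U\Pi$, where every start $\Pi$ has the same drift as $(A,B)$.*

*Proof:* By Lemma 2 and mirroring, it suffices to treat a configuration of type (V). Write $\Pi=u^i\prod_lS_{\pi_l}$ with $\pi_l\le\theta$, and put $q_l=1-\pi_l/\theta$. Then $L_{q_l}$ has the same drift as $S_{\pi_l}$, and

$$S_{\pi_l}=q_lv+(1-q_l)S_\theta .$$

Hence $\Pi$ is the law of the walk from $\tilde\Pi=u^i\prod_lL_{q_l}$ on the line $a+b=\deg\Pi$. It follows that $T_U\Pi=T_U\tilde\Pi$. The start $\tilde\Pi$ is vertical, so (5) absorbs the loose trials one at a time. □

### 4.3. Bounding a stopped walk

Let $C_\Pi(a,b)$ be the probability that the unstopped walk from $\Pi$ visits a point with at least $a$ wins and at most $b$ losses.

**Lemma 4** *If a set $R$ has positive probability under $T_U\Pi$, then that probability is at most $C_\Pi(a,b)$ for some $(a,b)\in R$ in the support of $T_U\Pi$.*

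*Proof:* Suppose that a support point $z'$ strictly exceeds a support point $z$ in both coordinates. Then $z'$ lies strictly beyond the line carrying $\Pi$, so it is entered from $z'-e_1$ or $z'-e_2$. Both points lie in $U$ because $z$ does. The walk would already have stopped, a contradiction.

The support is therefore totally ordered by the relation "at least as many wins and at most as many losses". Take $(a,b)$ to be its least element in $R$. □

**Lemma 5** *Let $\Pi$ be a start with drift zero, let $(a,b)$ be a point that its walk can visit, and put $t=a+b$.*

*(i) If $a\ge\theta(t+1)+1$, then $C_\Pi(a,b)\le p_\theta(a,b)$. For diagonal or vertical $\Pi$, the condition $a\ge\theta t+1$ suffices.*

*(ii) If $a=1$ and $\theta t\le1/9$, then $C_\Pi(a,b)\le\theta t$.*

*Proof:* If $\Pi$ is diagonal, $C_\Pi(a,b)$ is the probability of at least $a$ wins on the line $t$. That number of wins is a sum of $t$ independent Bernoulli variables with total mean $\theta t$. So (1) gives (i), and Markov's inequality gives (ii).

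In the other cases, let $Y$ be the sum of the Bernoulli variables in the factors $L_{q_l}$ or $W_{r_l}$. Let $G_1,G_2,\dots$ be independent geometric variables on $\{0,1,\dots\}$ with mean $g$.

If $\Pi$ is vertical, take $g=\bar\theta/\theta$. Then $i\le a$ and $\mathbf EY=ig$. Counting losses on arrival in column $a$ gives

$$C_\Pi(a,b)=\Pr(Y+G_{i+1}+\dots+G_a\le b),\qquad p_\theta(a,b)=\Pr(G_1+\dots+G_a\le b).$$

The condition $a\ge\theta t+1$ reads $b\le(a-1)g-1$, so (i) follows from Lemma 6 in Appendix A.

For (ii), if $i=0$ then $\Pi=1$, which is diagonal. If $i=1$, we must show $\Pr(Y\le b)\le(b+1)/(1+g)$. When $b=0$, the probability is at most $e^{-g}\le1/(1+g)$. When $b\ge1$, the hypothesis gives $b\le g/9$ and $g\ge17$. Chebyshev's inequality then bounds the probability by

$$\frac{g}{(g-b)^2}\le\frac{81}{64g}\le\frac2{1+g}.$$

If $\Pi$ is horizontal, take $g=\theta/\bar\theta$. Then $j\le b$ and $\mathbf EY=jg$. Counting wins on leaving row $b$ gives

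$$C_\Pi(a,b)=\Pr(Y+G_{j+1}+\dots+G_{b+1}\ge a),\qquad p_\theta(a,b)=\Pr(G_1+\dots+G_{b+1}\ge a).$$

The condition $a\ge\theta(t+1)+1$ reads $a-1\ge(b+2)g$, so (i) again follows from Lemma 6. For (ii),

$$1-C_\Pi(1,b)\ge(1-jg)\,\bar\theta^{\,t-j}=\big(1-(j+1)\theta\big)\,\bar\theta^{\,t-j-1}\ge1-\theta t. \qquad\square$$

### 4.4. Proofs of the guarantees

*Proof of Theorem 1:* The drift is zero. Decompose the law by Lemma 3, and apply Lemmas 4 and 5(i) to each component. □

*Proof of Theorem 2:* The cases $\theta\in\{0,1\}$ are trivial. Otherwise let $R=\{\underline\theta>\theta\}$. By Lemmas 3 and 4, it suffices to show that Lemma 5 gives a bound of at most $\alpha$ at every $(a,b)\in R$.

If $a=1$, then $\theta t<\alpha$ and part (ii) applies. If $a\ge2$, then $p_\theta(a,b)<\alpha\le1/9$. Put $x=(a-1)/(t+1)$. Apply (1) to $a$ Bernoulli variables of mean $tx/a$ together with $t-a$ of mean zero:

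$$p_x(a,b)\ge\Big(\frac{tx}{a}\Big)^a\ge\Big(\frac{a-1}{a+1}\Big)^a\ge\frac19 .$$

The last step holds because $a\log\frac{a+1}{a-1}=2\sum_{m\ge0}a^{-2m}/(2m+1)$ decreases in $a$. Hence $\theta<x$, and part (i) applies.

For optimality, suppose that a monotone bound exceeds $\underline\theta$ at $(a,b)$. If $a\ge1$, choose $\theta$ slightly above $\underline\theta(a,b)$. For $a\ge2$ use $t$ trials $S_\theta$, and for $a=1$ use $S_{t\theta}\,v^b$. The bound then fails with probability at least $p_\theta(a,b)>\alpha$ or $t\theta>\alpha$, respectively. If $a=0$, use $v^bL_\epsilon$ with small $\epsilon>0$, whose share of wins is zero. □

*Proof of Theorem 3:* Take $\theta=1/2$ and $R=\{p_{1/2}\le\alpha\}$. Turning outcomes into wins preserves membership in $R$. Doing so independently with a suitable probability, we may assume that the drift is zero.

Since $\alpha<1/2$, every point of $R$ has $a\ge b+2$, that is, $a\ge t/2+1$. Furthermore,

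$$(a+1,b+1)\in R\ \Longrightarrow\ (a,b)\in R. \tag{8}$$

Indeed, for $a\ge b+2$ and $Z\sim\mathrm{Bin}(a+b,1/2)$,

$$p_{1/2}(a+1,b+1)-p_{1/2}(a,b)=\tfrac14\big(\Pr(Z=a-1)-\Pr(Z=a)\big)\ge0 .$$

Suppose that some configuration with drift zero gives $R$ probability above $\alpha$, and choose one of least weight. By Lemma 2 we may take it to be terminal. Lemmas 4 and 5(i) exclude type (D).

In type (V), the loose trials have negative drift, so $\Pi=u\Pi'$ for some $\Pi'$. Then $T_U\Pi=u\,T_{U-e_1}\Pi'$. Combine this $u$ with a loose $L_q$, and replace

$$uL_q=(1-q)u+q\,uv\qquad\text{by}\qquad W_{1-q}=(1-q)u+q .$$

By (8), the probability of $R$ does not decrease. The drift is unchanged and the weight falls by one, a contradiction. In type (H), replace $vW_r$ by $L_{1-r}$ in the same way. □

## 5. Synthetic Examples

We give two constructions that mark the limits of Theorem 3. In both, $\mathbf EA=\mathbf EB$.

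**Levels of $1/2$ and above.** Under $S_{3/4}^2\,v$, the outcome $(2,1)$ has probability $9/16$ and $p$-value $1/2$. Under $u^kv^k$, the $p$-value is constant and tends to $1/2$ as $k$ grows. The sign test is therefore invalid at every $\alpha\in[1/2,1)$.

**The randomized test.** Let $\phi$ be the sign test randomized at its critical value, so that it has size exactly $\alpha$ under every $S_{1/2}^t$. Given $\alpha\in(0,1/2)$, choose $n\ge1$ with $2^{-n-1}<\alpha\le2^{-n}$. Writing $s=S_{1/2}$ and $\delta=(u-v)/2$, we have

$$s^{n-1}S_{(1+\epsilon)/2}\,L_\epsilon=(1-\epsilon)s^n+\epsilon s^{n+1}+\epsilon(\delta s^{n-1}-\delta s^n)+O(\epsilon^2).$$

The rejection probability is thus $\alpha+\epsilon(\omega_n-\omega_{n+1})+O(\epsilon^2)$, where $\omega_t=\mathbf E[\phi\cdot(A-B)/t]$ under $s^t$.

With $n$ untied trials, $\phi$ rejects only when there is no loss, so $\omega_n=\alpha$. With $n+1$ untied trials it sometimes rejects despite a loss, so $\omega_{n+1}<\alpha$. The randomized test therefore exceeds its level for small $\epsilon>0$.

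## 6. Conclusion

We have shown that pooled wins and losses from independent trials form a mixture of stopped walks with a common drift. As a result, heterogeneous ties cost nothing in the optimal one-sided confidence bound at levels up to $1/9$. The pooled sign test is also a valid finite-sample test for the multi-task AUC.

Independence remains a real assumption: reusing a test image in several tasks is not covered. We also leave open whether the side condition of Theorem 1 can be relaxed to Hoeffding's $A\ge\theta N+1$ for every $\theta$, as Theorem 3 shows it can for $\theta=1/2$.

## A. Appendix: Comparison with Geometric Sums

**Lemma 6** *Let $0\le j\le k$ be integers and let $g>0$. Let $Y$ be a finite sum of independent Bernoulli variables with $\mathbf EY=jg$. Let $G_1,\dots,G_k$ be geometric with mean $g$, independent of each other and of $Y$. Put $Z=Y+G_{j+1}+\dots+G_k$ and $Z^*=G_1+\dots+G_k$. For integers $c\ge0$,*

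$$\Pr(Z\le c)\le\Pr(Z^*\le c)\quad\text{if } c\le(k-1)g-1,$$

$$\Pr(Z> c)\le\Pr(Z^*> c)\quad\text{if } c\ge(k+1)g .$$

*Proof:* We first locate the mode of such sums. Let $X=\sum_l\xi_l$ have mean $\mu$ and a mass function $w$ that is positive on $\mathbb N$. Suppose that the $\xi_l$ are independent, and that each is Bernoulli with mean $m_l\le h$ or geometric with mean $m_l\le g$. We claim that for $c\ge1$,

$$w(c)<w(c-1)\ \Rightarrow\ c\ge\mu-g,\qquad w(c)>w(c-1)\ \Rightarrow\ c\le\mu+h. \tag{9}$$

Put $\kappa=w(c-1)/w(c)$, $y_l=\mathbf E[\xi_l\mid X=c]$ and $d_l=y_l-\mathbf E[\xi_l\mid X=c-1]$. Then $\sum_l y_l=c$ and $\sum_l d_l=1$. Also $d_l\ge0$, because (2) applied to $X-\xi_l$ orders the two conditional laws by likelihood ratio (Efron, 1965). Shifting the value of $\xi_l$ by one gives

$$(1-m_l)\,y_l=\kappa\, m_l(1-y_l+d_l)\quad\text{(Bernoulli)},$$

$$(1+m_l)\,y_l=\kappa\, m_l(1+y_l-d_l)\quad\text{(geometric)}.$$

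If $\kappa>1$, these imply $y_l\ge m_l(1+d_l)$ and $y_l\ge m_l(1-d_l)$ respectively. If $\kappa<1$, both inequalities reverse. Summing over $l$ proves (9).

We now interpolate between $Z$ and $Z^*$. The case $j=0$ is trivial. By continuity we may assume that the means $q_l$ of the summands of $Y$ are below 1: shrink them slightly and restore the total with one more Bernoulli variable.

For $0\le\tau\le jg$, define $h\in[0,\max_lq_l]$ by $\sum_l(q_l-h)_+=\tau$, and put $\gamma=\tau-g\lfloor\tau/g\rfloor$. Let $Z_\tau$ be the independent sum of:

- Bernoulli variables with means $\min(q_l,h)$;
- $k-j+\lfloor\tau/g\rfloor$ geometric variables with mean $g$;
- one geometric variable with mean $\gamma$.

Its law moves continuously from that of $Z$ to that of $Z^*$, and its mean is always $kg$.

Let $\Psi_\tau(z)$ be its generating function, and write $x=z-1$. Outside finitely many values of $\tau$, we have $0<\gamma<g$, $0<h<1$ and

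$$\partial_\tau\Psi_\tau=\Psi_\tau\Big(\frac{x}{1-\gamma x}-\frac{x}{1+hx}\Big)=(h+\gamma)\,x^2\,\frac{\Psi_\tau}{(1+hx)(1-\gamma x)} .$$

The last fraction generates the law $w$ obtained from $Z_\tau$ by deleting a Bernoulli summand of mean $h$ and adding a geometric summand of mean $\gamma$. Its mean is $\mu=kg-h+\gamma$. Dividing by $1-z$ and taking the coefficient of $z^c$ gives

$$\partial_\tau\Pr(Z_\tau\le c)=(h+\gamma)\big(w(c)-w(c-1)\big),$$

where $w(-1)=0$. Now $\mu-g>(k-1)g-1$ and $\mu+h<(k+1)g$. By (9), the derivative is nonnegative when $c\le(k-1)g-1$ and nonpositive when $c\ge(k+1)g$. Integrating over $\tau$ proves both inequalities. □
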